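\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hU}{\widehat{U}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Short Proof of the Optimal Numerical Tolerance\\ for Spectral Decompositions of Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Athreya et al.\ showed that when the leading eigenvectors of an $n\times n$ random matrix $A$ are computed in order to estimate those of its low-rank mean, a tolerance far below $\|A\|_2^{-1/2}$ does not improve the order of the error. We give a short, self-contained proof of their two-sided bound. We compare the computed eigenvectors directly with those of the mean, so the exact eigenvectors of $A$ play no role, and our only concentration tool is Hoeffding's lemma. The argument treats scaled and unscaled eigenvectors at once and identifies the leading term of the error. It applies to tolerances up to a constant multiple of $n^{-1/2}$, and an example shows that only the constant in this range can be improved.
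\end{abstract}

\section{Introduction}\label{S:intro}

Spectral methods in statistics use the eigenvectors of an observed matrix as estimates for the eigenvectors of its expectation. What the user actually holds, however, is the output of an iterative solver that was halted after finitely many steps. This output carries a \emph{statistical error}, caused by noise in the matrix, and a \emph{numerical error}, caused by halting. The second can be reduced by further computation and the first cannot, so one would like to know when to stop.

Athreya, Kane, Lewis, Lubberts, Lyzinski, Park, Priebe and Tang \cite{AKL} answer this question for a symmetric matrix $A$ with independent bounded entries whose mean $P$ is positive semidefinite of rank $d$. Suppose that the solver returns an $n\times d$ matrix $\hU$ with orthonormal columns and an invertible real diagonal $d\times d$ matrix $\hS$. Their stopping criterion, with tolerance $\epsilon$, is
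\begin{equation}\label{eq:stop}
\frac{\|A\hU-\hU\hS\|_2}{\|A\|_2}+\|\hS^{-1}\|_2\le\epsilon .
\end{equation}
Their main theorem \cite[Theorem 5.1]{AKL} bounds the distance from $\hU$ to the eigenvectors $U_P$ of $P$, above and below, by explicit quantities of order $\|A\|_2^{-1/2}$, up to an error $O(\epsilon+\log(n)/n)$. A companion result \cite[Theorem 5.3]{AKL} does the same for $\hU\hS^{1/2}$.

The proof in \cite{AKL}, which is the only one we know of, passes through the exact eigenvectors $U_A$ of $A$. To compare $U_A$ with $U_P$, it uses the matrix Bernstein inequality, three perturbation results adapted from Lyzinski et al.\ \cite{LTAPP}, and the entropy-method inequalities of \cite{BLM}; this follows the analysis of random dot product graphs by Tang et al.\ \cite{TASLP}. To compare $\hU$ with $U_A$, it uses Kahan's residual bound for eigenvalues, a $\sin\Theta$ theorem, and a further lemma that passes from projections to bases. The scaled case then needs another perturbation calculation. First-order expansions of exact eigenvectors, such as those of Cape, Tang and Priebe \cite{CTP} and Zhong and Ling \cite{ZL}, offer other routes to the first comparison, but they leave the second in place. Zhang and Tang \cite{ZT} study computed singular vectors in signal-plus-noise models for one particular algorithm, the randomized SVD.

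Our proof needs one comparison in place of two, and none of the results just listed. It rests on two observations. First, $(\hU,\hS)$ is already an approximate eigendecomposition of $P$, with a residual of order $\sqrt n$. The second term in \eqref{eq:stop} forces the entries of $\hS$ to exceed this residual, and projecting the residual onto the range and the kernel of $P$ then yields
\[
\hU=U_PW+(A-P)U_PS_P^{-1}W+O\big(\epsilon+\log(n)/n\big),
\]
where $W$ is orthogonal and $S_P$ holds the nonzero eigenvalues of $P$. Second, if the entries of $A$ are revealed one antidiagonal at a time, the cross terms in $|(A-P)u|^2$ form a martingale whose coefficients are controlled by $\|A-P\|_2$. One Azuma-type inequality therefore supplies every probabilistic estimate. Apart from elementary linear algebra, we quote only Hoeffding's lemma, the standard net of the sphere, and Weyl's inequality.

The individual devices have precedents. Projecting a residual goes back to Davis and Kahan \cite{DK}. For exact eigenvectors, the form of the expansion, the choice of $W$ as a polar factor, and the entrywise argument that moves powers of the eigenvalues past $W$ appear in \cite{LTAPP,CTP}. The martingale inequality is a standard variant of those in \cite{Azuma,Freedman}, and Ziemann \cite{Ziemann} uses the martingale structure of a quadratic form to prove the Hanson--Wright inequality. Our contribution is to run the perturbation argument on the computed pair itself, and to obtain the concentration it needs from the spectral norm bound.

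Section~\ref{S:setting} fixes the model. Section~\ref{S:noise} states the bounds on the noise, and Section~\ref{S:expansion} states the expansion of the computed eigenvectors. The theorems of \cite{AKL} follow in Section~\ref{S:opt}, and Section~\ref{S:example} shows that the range of tolerances is sharp. Proofs are collected in Appendix~\ref{A:proofs}.

\section{Setting and notation}\label{S:setting}

We write $|v|$ for the Euclidean norm of a vector, and $\|M\|_2$ and $\|M\|_F$ for the spectral and Frobenius norms of a matrix. The eigenvalues $\lambda_1(M),\lambda_2(M),\dots$ of a symmetric matrix are listed by decreasing magnitude. The following model and assumption are those of \cite{AKL}, and both are in force throughout.

\begin{model}[LPSM]\label{model}
The $n\times n$ matrix $A$ is symmetric. Its entries on and above the diagonal are independent, and each lies in a deterministic interval of length $b$. The mean $P=\EE A$ is positive semidefinite of rank $d$. The numbers $b$ and $d$ do not depend on $n$.
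\end{model}

Put $E=A-P$ and $\sigma_{ij}^2=\EE E_{ij}^2$, so that $|E_{ij}|\le b$. By independence, $D=\EE[E^2]$ is diagonal, with $D_{ii}=\sum_j\sigma_{ij}^2$.

\begin{assumption}\label{ass}
There are positive constants $c_1,c_2,c_1',c_2'$ such that
\[
c_2n\le\lambda_d(P)\le\lambda_1(P)\le c_1n
\qquad\text{and}\qquad
c_2'n\le D_{ii}\le c_1'n\quad\text{for all }i.
\]
\end{assumption}

Write $P=U_PS_PU_P^\top$, where $S_P=\mathrm{diag}(\lambda_1(P),\dots,\lambda_d(P))$ and $U_P$ has orthonormal columns $u_1,\dots,u_d$. For $a\in\{0,\frac12\}$, define $C_a(P)>0$ by
\begin{equation}\label{eq:Ca}
C_a(P)^2=\tr\big(S_P^{a-1}U_P^\top DU_PS_P^{a-1}\big)=\sum_{j=1}^d\lambda_j(P)^{2a-2}\,u_j^\top Du_j .
\end{equation}
By Assumption~\ref{ass}, $C_a(P)$ is of exact order $n^{a-1/2}$. The constant in \cite{AKL} is $C(P)=C_{1/2}(P)$, which is of order one.

For a matrix $M$, the notation $M=O(x)$ means $\|M\|_2=O(x)$. If $M$ has $d$ columns, this is equivalent to $\|M\|_F=O(x)$, because
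\begin{equation}\label{eq:norms}
\|M\|_2\le\|M\|_F\le\sqrt d\,\|M\|_2 .
\end{equation}
All constants depend only on $b$, $d$ and the constants in Assumption~\ref{ass}, and $n$ is taken large in terms of these.

\begin{definition}
A sequence of events holds \emph{with overwhelming probability} if the probabilities of their complements are $o(n^{-c})$ for every $c>0$.
\end{definition}

\section{Noise bounds for LPSM matrices}\label{S:noise}

Randomness enters the argument only through the next proposition, which is proved in Appendix~\ref{A:noise}.

\begin{proposition}\label{prop:noise}
There is an event $\cG$ of probability $1-O(e^{-(\log n)^2})$ on which
\begin{itemize}
\item[\rm(i)] $\|E\|_2\le 8b\sqrt n$;
\item[\rm(ii)] $U_P^\top EU_P=O(\log n)$;
\item[\rm(iii)] $|Eu_j|^2=u_j^\top Du_j+O(\sqrt n\log n)$ for $j=1,\dots,d$.
\end{itemize}
\end{proposition}

In particular, $\cG$ holds with overwhelming probability.

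\section{Error bounds for computed eigendecompositions of LPSM matrices}\label{S:expansion}

The next theorem handles the statistical and numerical errors together. The case $a=0$ concerns the eigenvectors, and the case $a=\frac12$ concerns the scaled eigenvectors. The proof, in Appendix~\ref{A:expansion}, is deterministic, so $\epsilon$, $\hU$ and $\hS$ may depend on $A$ in any way.

\begin{theorem}\label{thm:expansion}
There is a constant $c_0>0$ such that the following holds on $\cG$. Let $(\hU,\hS)$ satisfy \eqref{eq:stop} with $\epsilon\le c_0/\sqrt n$, and put $\eta=\epsilon+\log(n)/n$. Then the diagonal entries of $\hS$ are positive and of order $n$, and there is an orthogonal $W$ such that, for $a\in\{0,\frac12\}$,
\begin{equation}\label{eq:expansion}
\hU\hS^{a}=U_PS_P^{a}W+EU_PS_P^{a-1}W+O(n^a\eta).
\end{equation}
Moreover,
\begin{equation}\label{eq:sharp}
\min_{W'\ \mathrm{orthogonal}}\|\hU\hS^a-U_PS_P^aW'\|_F=C_a(P)+O(n^a\eta).
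\end{equation}
\end{theorem}

\section{Optimal numerical tolerance}\label{S:opt}

We now state the main results of \cite{AKL}. They are deduced from \eqref{eq:sharp} in Appendix~\ref{A:opt}.

\begin{theorem}[{\cite[Theorem 5.1]{AKL}}]\label{thm:main}
There are constants $C,c_0>0$ and a sequence $\beta(n)=O(\log(n)/n)$ such that, with overwhelming probability, the following holds for every $\epsilon>0$ and every pair $(\hU,\hS)$ satisfying \eqref{eq:stop}. For all orthogonal $W$,
\begin{equation}\label{eq:lower}
\|\hU-U_PW\|_F\ge\frac{C(P)}{\sqrt{\|A\|_2}}-\beta(n)-C\epsilon .
\end{equation}
If $\epsilon\le c_0/\sqrt n$, then for some orthogonal $W$,
\begin{equation}\label{eq:upper}
\|\hU-U_PW\|_F\le\frac{C(P)}{\sqrt{\lambda_d(A)}}+\beta(n)+C\epsilon .
\end{equation}
If $\epsilon=o(\|A\|_2^{-1/2})$, both bounds are of order $\|A\|_2^{-1/2}$, however quickly $\epsilon$ tends to zero.
\end{theorem}

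\begin{theorem}[{cf.\ \cite[Theorem 5.3]{AKL}}]\label{thm:scaled}
Theorem~\ref{thm:main} remains true when \eqref{eq:lower} and \eqref{eq:upper} are replaced by the left and right inequalities in
\[
\frac{C(P)}{\sqrt{\|A\|_2}}-\beta(n)-C\epsilon
\le\frac{\|\hU\hS^{1/2}-U_PS_P^{1/2}W\|_F}{\sqrt{\|P\|_2}}
\le\frac{C(P)}{\sqrt{\|A\|_2}}+\beta(n)+C\epsilon .
\]
\end{theorem}

This is slightly stronger than the statement in \cite{AKL}, where the leading terms carry factors $\frac12$ and $2$. The spectral norm versions follow at once from \eqref{eq:norms}.

\begin{corollary}[{cf.\ \cite[Corollaries 5.2 and 5.4]{AKL}}]
Both theorems hold with the spectral norm in place of the Frobenius norm, provided that $C(P)$ is divided by $\sqrt d$ in the lower bounds.
\end{corollary}

\begin{remark}\label{rem:range}
The statements in \cite{AKL} display no restriction on $\epsilon$, but their proofs invoke the numerical error theorem of \cite[Section 4]{AKL}, which assumes $\epsilon=o(n^{-1/2})$. Our range $\epsilon\le c_0/\sqrt n$ contains theirs. Section~\ref{S:example} shows that the upper bounds are false without such a restriction.
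\end{remark}

\begin{remark}
On $\cG$, the exact rank-$d$ eigendecomposition of $A$ satisfies \eqref{eq:stop} with $\epsilon=1/\lambda_d(A)=O(1/n)$. Hence the statistical error bounds of \cite[Section 3]{AKL} are special cases of \eqref{eq:sharp}. It also follows that every tolerance $\epsilon=o(n^{-1/2})$ gives the same error as exact computation, up to a factor $1+o(1)$.
\end{remark}

\section{An example}\label{S:example}

Let $n=2m$, and let $G_1,G_2$ be independent symmetric $m\times m$ matrices whose entries on and above the diagonal are independent uniform signs. With $\mathbf 1$ the vector of $m$ ones, put
\[
A=(\mathbf 1\mathbf 1^\top+G_1)\oplus G_2 .
\]
Model~\ref{model} and Assumption~\ref{ass} hold with $d=1$, $\lambda_1(P)=m$ and $D=mI$. Since $\|G_2\|_F^2=m^2$, the matrix $G_2$ has an eigenvalue $\hS$ with $|\hS|\ge\sqrt m$. Let $\hU$ be a corresponding unit eigenvector, padded with zeros in the first block. The residual vanishes, so \eqref{eq:stop} holds with $\epsilon=\sqrt{2/n}$. But $\hU$ is orthogonal to $U_P$, so $\|\hU\pm U_P\|_F=\sqrt2$, whereas the right side of \eqref{eq:upper} is $O(n^{-1/2})$ on $\cG$. By symmetry we may take $\hS>0$ with probability at least $\frac12$. The ratio in Theorem~\ref{thm:scaled} is then at least $1$, so the upper bound fails there too.

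\appendix

\section{Proofs of results}\label{A:proofs}

\subsection{Proof of Proposition~\ref{prop:noise}}\label{A:noise}

Hoeffding's lemma \cite{Hoeffding} states that a centered random variable $\xi$ with $|\xi|\le h$ satisfies $\EE e^{x\xi}\le e^{h^2x^2/2}$ for all real $x$. We use it in the following form.

\begin{lemma}\label{lem:azuma}
Let $Y$ be a symmetric matrix whose entries on and above the diagonal are independent, centered, and at most $h$ in absolute value. Let $B$ be a matrix of the same size in which each $B_{ij}$ is a function of the entries $Y_{kl}$ with $k+l<i+j$. Then for all $r,t>0$,
\[
\PP\Big(\Big|\sum_{i,j}Y_{ij}B_{ij}\Big|>2hrt\ \text{ and }\ \|B\|_F\le r\Big)\le2e^{-t^2}.
\]
\end{lemma}

\begin{proof}
The sum equals $Z=\sum_{i\le j}g_{ij}Y_{ij}$, where $g_{ii}=B_{ii}$ and $g_{ij}=B_{ij}+B_{ji}$ for $i<j$. Note that $\sum g_{ij}^2\le2\|B\|_F^2$. Reveal the $Y_{ij}$, $i\le j$, in order of nondecreasing $i+j$, so that $g_{ij}$ is known before $Y_{ij}$ is revealed. Applying Hoeffding's lemma conditionally at each step gives
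\[
\EE\exp\Big(\theta Z-\tfrac12\theta^2h^2\sum_{i\le j} g_{ij}^2\Big)\le1 \qquad\text{for all real }\theta .
\]
On the event in question, the exponent exceeds $2t^2-t^2=t^2$ for one of the two choices $\theta=\pm t/(hr)$. Markov's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:noise}]
For fixed unit vectors $x,y$, the lemma with $Y=E$ and $B=xy^\top$ gives
\[
\PP(|x^\top Ey|>2bt)\le2e^{-t^2}.
\]
Taking $t=\log n$ and $x,y\in\{u_1,\dots,u_d\}$ proves (ii). A $\frac14$-net of the sphere provides at most $9^n$ fixed unit vectors $x$ such that $\|E\|_2\le2\max_x|x^\top Ex|$ \cite[Lemmas 5.2 and 5.4]{Vershynin}. Taking $t=2\sqrt n$ shows that (i) fails with probability at most $2\cdot9^ne^{-4n}\le2e^{-n}$.

For (iii), let $x$ be one of $u_1,\dots,u_d$. Expanding the squares in $|Ex|^2=\sum_i(\sum_jE_{ij}x_j)^2$ gives
\[
|Ex|^2-x^\top Dx=\sum_{i,j}(E_{ij}^2-\sigma_{ij}^2)\,x_j^2+2\sum_{i,j}E_{ij}B_{ij},
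\qquad B_{ij}=x_j\sum_{l<j}E_{il}x_l .
\]
We apply the lemma to each sum with $t=\log n$. In the first, $|E_{ij}^2-\sigma_{ij}^2|\le b^2$, and the coefficients are deterministic with $\sum_{i,j}x_j^4\le n$. In the second, $B_{ij}$ involves only entries $E_{il}$ with $i+l<i+j$. Column $j$ of $B$ is $x_jE(x_1,\dots,x_{j-1},0,\dots,0)^\top$, which has length at most $|x_j|\,\|E\|_2$. Hence $\|B\|_F\le\|E\|_2\le8b\sqrt n$ whenever (i) holds. So the probability that (i) holds and $\big||Ex|^2-x^\top Dx\big|>34b^2\sqrt n\log n$ is at most $4e^{-(\log n)^2}$. A union bound completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:expansion}}\label{A:expansion}

Write $U=U_P$, $S=S_P$ and $Q=I-UU^\top$, and let $s_j$ and $\hat s_j$ be the diagonal entries of $S$ and $\hS$. Fix $c_0>0$ with $8bc_0+2c_1c_0^2<1$. We study the residual of the computed pair with respect to $P$,
\[
F=\hU\hS-P\hU=E\hU-(A\hU-\hU\hS).
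\]
By (i) we have $\|A\|_2\le2c_1n$, so \eqref{eq:stop} gives $\|F\|_2\le8b\sqrt n+2c_1n\epsilon$. Thus $F=O(\sqrt n)$, and $\|F\|_2<1/\epsilon$ by the choice of $c_0$.

\medskip\noindent\emph{Step 1: the eigenvalues.}
Column $j$ of $F$ is $\hat s_jI-P$ applied to a unit vector, so $P$ has an eigenvalue within $\|F\|_2$ of $\hat s_j$. This eigenvalue is not zero, since \eqref{eq:stop} gives $|\hat s_j|\ge1/\epsilon>\|F\|_2$. Therefore $c_2n/2\le\hat s_j\le2c_1n$.

\medskip\noindent\emph{Step 2: the eigenvectors.}
Put $H=U^\top\hU$. Multiplying the definition of $F$ on the left by $Q$ and by $U^\top$ gives
\begin{equation}\label{eq:two}
Q\hU=QF\hS^{-1},\qquad H\hS-SH=U^\top F .
\end{equation}
The first identity shows that $Q\hU=O(n^{-1/2})$, so $H^\top H=I-(Q\hU)^\top Q\hU=I+O(1/n)$. By the polar decomposition, $H=W+O(1/n)$ for an orthogonal $W$. Hence
\[
\hU=UH+Q\hU=UW+Q\hU+O(1/n)=UW+O(n^{-1/2}).
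\]
Substituting this into $F=E\hU+O(n\epsilon)$ gives $F=EUW+O(n\eta)$. By (ii), it follows that $U^\top F=O(n\eta)$ and $QF=EUW+O(n\eta)$. The two identities \eqref{eq:two} now yield
\begin{equation}\label{eq:three}
\hU=UW+EUW\hS^{-1}+O(\eta),\qquad W\hS-SW=O(n\eta).
\end{equation}

\medskip\noindent\emph{Step 3: the expansion.}
For a fixed real $p$, the $(i,j)$ entry of $W\hS^p-S^pW$ is $(\hat s_j^{\,p}-s_i^p)W_{ij}$. By Step~1 and the mean value theorem, this is $O(n^{p-1})$ times the corresponding entry $(\hat s_j-s_i)W_{ij}$ of $W\hS-SW$. Therefore
\[
W\hS^p=S^pW+O(n^p\eta).
\]
Multiply the first relation in \eqref{eq:three} on the right by $\hS^a$, and apply this with $p=a$ and $p=a-1$. Since $E=O(\sqrt n)$, we obtain \eqref{eq:expansion}.

\medskip\noindent\emph{Step 4: the size of the error.}
Put $L=EUS^{a-1}$. By \eqref{eq:expansion}, the minimum in \eqref{eq:sharp} is at most $\|L\|_F+O(n^a\eta)$. Conversely, $QU=0$, so for every $W'$,
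\[
\|\hU\hS^a-US^aW'\|_F\ge\|Q\hU\hS^a\|_F=\|QL\|_F+O(n^a\eta)=\|L\|_F+O(n^a\eta),
\]
where we used \eqref{eq:expansion} and then (ii). Finally, (iii) and \eqref{eq:Ca} give
\[
\|L\|_F^2=\sum_{j=1}^ds_j^{2a-2}|Eu_j|^2=C_a(P)^2+O(n^{2a-3/2}\log n).
\]
As $C_a(P)$ is of order $n^{a-1/2}$, this says that $\|L\|_F=C_a(P)+O(n^{a-1}\log n)$, which proves \eqref{eq:sharp}.\qed

\subsection{Proofs of Theorems~\ref{thm:main} and \ref{thm:scaled}}\label{A:opt}

We work on $\cG$. Weyl's inequality \cite[Corollary III.2.6]{Bhatia} states that the eigenvalues of $A$ and $P$, each listed in decreasing order, differ termwise by at most $\|E\|_2$. By (i), for $j\le d$ we therefore have $\lambda_j(A)=\lambda_j(P)+O(\sqrt n)$, and so
\begin{equation}\label{eq:weyl}
\lambda_j(A)^{-1/2}=\lambda_j(P)^{-1/2}+O(1/n).
\end{equation}
Suppose that $\epsilon\le c_0/\sqrt n$. A termwise comparison in \eqref{eq:Ca} shows that
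\[
\frac{C(P)}{\sqrt{\lambda_1(P)}}\le C_0(P)\le\frac{C(P)}{\sqrt{\lambda_d(P)}} .
\]
Together with \eqref{eq:weyl} and the case $a=0$ of \eqref{eq:sharp}, this gives \eqref{eq:lower} and \eqref{eq:upper}. For Theorem~\ref{thm:scaled}, divide the case $a=\frac12$ of \eqref{eq:sharp} by $\sqrt{\|P\|_2}$ and use \eqref{eq:weyl} with $j=1$.

If $\epsilon>c_0/\sqrt n$, the lower bounds are nonpositive once $C$ is large enough, because $C(P)/\sqrt{\|A\|_2}=O(n^{-1/2})$. Finally, the leading terms of all the bounds are of exact order $n^{-1/2}$, as is $\|A\|_2^{-1/2}$. They dominate $\beta(n)+C\epsilon$ whenever $\epsilon=o(\|A\|_2^{-1/2})$, which proves the last assertion.\qed

\end{document}
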